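\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bpr}{\noindent{\em Proof. }}
\newcommand{\epr}{\hfill$\square$\par\medskip}
\def\Z{\mathbb{Z}}

\begin{document}

\title{\bf Doubly Huge Unimodular Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A side of a multiway table is {\em huge} if its length is encoded in binary and its
indices come in types. With one huge side and all others fixed, the existence of a table
with given line-sums is decidable in polynomial time. Onn and Sarrabezolles derived this
for $3$-way tables from total unimodularity, and it was later extended to every fixed
dimension. We show that a second huge side can make the problem provably intractable.
For $3\times l\times m\times n$ tables, with $l$ unary and $m,n$ huge with a variable
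number of types, it is NEXP-complete, and hence unconditionally outside NP. If the first
two sides are both unary, three types on each huge side suffice. For a variable number of
types, we classify every fixed format of constant, unary and huge sides as in P,
NP-complete or NEXP-complete. The results come from {\em doubly huge $n$-fold programs}.
Their feasibility is in NP over every fixed matrix, but is NEXP-complete over totally
unimodular matrices with two rows and a variable number of columns.
\end{abstract}

\section{Introduction}

We study the existence of multiway tables with prescribed line-sums. For $4$-way tables,
the question is whether some $x\in\Z_+^{k\times l\times m\times n}$ satisfies
$$\sum_a x_{a,b,i,j}=c_{b,i,j}\,,\quad \sum_b x_{a,b,i,j}=e_{a,i,j}\,,\quad
\sum_j x_{a,b,i,j}=f_{a,b,i}\,,\quad \sum_i x_{a,b,i,j}=g_{a,b,j}\ .$$
A side of the table is {\em constant} if its length is fixed in advance, and {\em unary}
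if its length is given in unary. It is {\em huge} if its indices are partitioned into
{\em types}, whose sizes are given in binary, and the line-sums depend on an index of this
side only through its type. On a side that is not huge, each index is its own type. The
line-sums are integers in binary, listed once for each combination of types. The number
of types is variable unless we say otherwise.

Without huge sides, the problem is NP-complete for $3\times m\times n$ tables \cite{DO1},
and is in P when all sides but one are constant \cite{DHOW}. Onn \cite{Onn2} introduced
tables with one huge side and all others constant. He placed the problem in P for a fixed
number of types, and in both NP and coNP in general. Onn and Sarrabezolles \cite{OS}
placed it in P for $3$-way tables with any number of types, and Onn \cite{Onn3} improved
this to fixed-parameter tractability. Their method is {\em aggregation}: the layers of a
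$3$-way table are described by a totally unimodular matrix, so all layers of one type can
be replaced by their sum. This fails for $4$-way tables, which were left open in
\cite{OS}. Knop, Kouteck\'y, Levin, Mnich and Onn \cite{KKLMO} then gave a polynomial
time algorithm for every fixed dimension, with no use of unimodularity.

It may therefore seem that the gap between $3$-way and $4$-way tables was only a matter
of method. However, aggregation can be applied to one side after another, so it compresses
a $3$-way instance to an ordinary one even when all three sides are huge. Our main result
shows that no method can do this for $4$-way tables.

\begin{theorem}\label{FourWay}
The $4$-way table problem is NEXP-complete in each of these cases:
\begin{enumerate}
\item $3\times l\times m\times n$ tables, with $l$ unary and $m,n$ huge with a variable
number of types;
\item $k\times l\times m\times n$ tables, with $k,l$ unary and $m,n$ huge with three
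types each.
\end{enumerate}
\end{theorem}

Since NP is strictly contained in NEXP \cite{SFM}, these problems have no polynomial time
algorithm. Moreover, under no notion of compact presentation does every feasible instance
have a solution of polynomial size that can be verified in polynomial time. Neither
statement rests on a conjecture. The earlier lower bounds known to us in this area, such
as \cite{DO1,DO2} for tables and \cite{HKKLL,JOP} for $n$-fold programs and
high-multiplicity bin packing, concern problems in NP and are conditional.

The format in the first case is the unique minimal one with this behavior. A {\em format}
is a list of two or more sides, each declared to be unary, huge, or a specific constant
of at least $2$. Call a side {\em variable} if it is unary or huge, and {\em long} if it
is anything other than the constant $2$.

\begin{theorem}\label{Classification}
For any fixed format, the table problem with a variable number of types is
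\begin{enumerate}
\item in P, if at most two sides are long or at most one side is variable;
\item NEXP-complete, if at least four sides are long, at least three are variable, and at
least two are huge;
\item NP-complete, in all other cases.
\end{enumerate}
\end{theorem}

The new parts are the second item and membership in NP for two huge sides together with
any number of constant sides. The rest follows from \cite{DO1,ES,KKLMO,OS}.

\vskip.2cm
Both theorems are derived from results on $n$-fold programs. For an integer matrix $A$
with $d$ columns, the {\em $n$-fold product} $A^{[n]}$ is the matrix of the map
$$(x^1,\dots,x^n)\ \mapsto\ (x^1+\cdots+x^n,\ Ax^1,\dots,Ax^n)\ .$$
A {\em doubly huge program} over $A$ is an integer program with matrix $(A^{[m]})^{[n]}$,
where both $m$ and $n$ are in binary. Its unknown is an $m\times n$ array of {\em bricks}
$x^{ij}\in\Z^d$. The rows of the array are partitioned into types $I_\alpha$ of sizes
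$m_\alpha$, and the columns into types $J_\beta$ of sizes $n_\beta$. Each {\em block}
$I_\alpha\times J_\beta$ has a set of allowed bricks
$$S^{\alpha\beta}\ :=\ \{z\in\Z^d\ :\ Az=b^{\alpha\beta}\,,\
l^{\alpha\beta}\leq z\leq u^{\alpha\beta}\}\ .$$
The problem is to decide whether there is an array such that, for all $i\in I_\alpha$ and
$j\in J_\beta$,
$$x^{ij}\in S^{\alpha\beta}\,,\qquad \sum_{j'=1}^n x^{ij'}=f^\alpha\,,\qquad
\sum_{i'=1}^m x^{i'j}=g^\beta\ .$$
All data are integers in binary, and redundant upper bounds may be omitted. The huge
programs of \cite{OS} are the case $m=2$ in which the second row is the negative of the
first. We prove the following two theorems.

\begin{theorem}\label{Upper}
Feasibility of doubly huge programs with a variable number of types is in NP over every
fixed integer matrix $A$. It is also in NP when $A$ is part of the input and is totally
unimodular with one row.
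\end{theorem}

\begin{theorem}\label{Lower}
Feasibility of doubly huge programs with zero lower bounds, over a totally unimodular
matrix $A$ which is part of the input, is NEXP-complete in each of these cases:
\begin{enumerate}
\item $A$ has two rows, each of its columns is $(1,0)$, $(0,1)$ or $(-1,-1)$, and the
number of types is variable;
\item $A$ is the incidence matrix of a complete bipartite graph, there are no upper
bounds, and the rows and the columns each have three types, of sizes $N,1,1$.
\end{enumerate}
\end{theorem}

Section 2 proves Theorem \ref{Upper}. Section 3 shows that a problem of coloring a huge
square, subject to conditions on the color counts of rows and columns, is NEXP-hard.
Section 4 deduces Theorem \ref{Lower}, and Section 5 turns to tables. Throughout,
$[n]:=\{1,\dots,n\}$, and $\chi_X$ is the indicator vector of a set $X$.

\section{Certificates}

We use three known results. The first is Lemma 2.1 of \cite{OS}, a form of the
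decomposition theorem of Baum and Trotter \cite{BT}.

\begin{proposition}\label{Decomposition}
Let $A$ be totally unimodular and let $a,b,l,u$ be integer vectors. Then $a$ is a sum of
$n\geq1$ integer vectors $z$, each with $Az=b$ and $l\leq z\leq u$, if and only if
$Aa=nb$ and $nl\leq a\leq nu$.
\end{proposition}

The second is due to Eisenbrand and Shmonin \cite{ES}.

\begin{proposition}\label{Support}
Let $X\subset\Z^d$ have all its entries bounded by $M\geq1$ in absolute value. Every
nonnegative integer combination of elements of $X$ is such a combination of at most
$2d\log_2(4dM)$ of them.
\end{proposition}

The third follows from the finiteness of the Graver complexity, see \cite{SS,Onn}. A sum
of vectors is {\em conformal} if all its terms lie in a common closed orthant.

\begin{proposition}\label{Graver}
For every integer matrix $A$ there is a positive integer $\gamma$ such that, for all $n$,
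every integer vector in the kernel of $A^{[n]}$ is a conformal sum of integer kernel
vectors with entries bounded by $\gamma$ in absolute value.
\end{proposition}

We first iterate the argument of \cite{OS}. In a {\em bounded} table instance,
nonnegativity is replaced by integer lower and upper bounds on the entries, which depend
only on the types of the indices. The {\em aggregated} instance has one index for each
type. In it, each bound is multiplied by the number of entries that it represents, and
each line-sum by the number of lines that it represents. The next lemma is closely related
to Hilton's theorem on outline Latin squares \cite{Hil}, whose analog for Latin cubes is
known to fail \cite{DKL}.

\begin{lemma}\label{Aggregation}
A bounded $2$-way or $3$-way table instance, with any number of huge sides, is feasible if
and only if its aggregated instance is feasible.
\end{lemma}
\bpr
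Choose a side and slice the table into layers indexed by it. A layer of a given type must
satisfy a system $Az=b$, $l\leq z\leq u$. Here $A$ is a row of ones or the incidence
matrix of a complete bipartite graph, so it is totally unimodular. The other equations
involve only the sum of all layers. By Proposition \ref{Decomposition}, feasibility is
unchanged if the layers of each type are replaced by a single layer, with $b,l,u$
multiplied by the size of the type. The new data still depend only on types, so we can do
the same with each remaining side.
\epr

For a general fixed matrix, aggregation is not exact. We show instead that the types can
be refined into polynomially many, after which each block is a $3$-way table problem.

\vskip.2cm\noindent{\bf Theorem \ref{Upper}}
{\em Feasibility of doubly huge programs with a variable number of types is in NP over
every fixed integer matrix $A$. It is also in NP when $A$ is part of the input and is
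totally unimodular with one row.}

\vskip.2cm
\bpr
Suppose first that $A$ is one row with entries $0,\pm1$. After negating coordinates, its
entries are $0$ and $1$. The coordinates with entry $1$ form a bounded $3$-way instance,
and each other coordinate forms a separate bounded $2$-way instance. By Lemma
\ref{Aggregation}, solutions of the aggregated instances are a certificate.

Now fix $A$, take $\gamma$ from Proposition \ref{Graver}, and consider a feasible program
with at most $t$ types on each side. We construct a certificate in four steps.

\vskip.1cm\noindent{\em Step 1: few bricks in each block.}
As in \cite{ES,Onn2}, take a solution that minimizes the sum of squares of its entries.
Let $y,y'$ be two rows of the same type. Their difference $D:=y-y'$ is in the kernel of
$A^{[n]}$. Suppose some entry of $D$ exceeds $\gamma$ in absolute value, and take a term
$v$ of its conformal sum which is nonzero in that entry. Then $\langle v,D-v\rangle>0$.
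The rows $y-v$ and $y'+v$ lie entrywise between $y$ and $y'$, so substituting them gives
another solution. Its sum of squares is smaller by $2\langle v,D-v\rangle$, a
contradiction.

The same holds for columns. Hence two bricks in one block differ by at most $2\gamma$ in
each coordinate. So the set $Z^{\alpha\beta}$ of bricks used in a block has at most
$c:=(2\gamma+1)^d$ elements. We keep these sets fixed from now on.

\vskip.1cm\noindent{\em Step 2: balanced counts.}
The {\em profile} of a row $i\in I_\alpha$ is the vector $\rho^i$ with entries
$$\rho^i_{\beta,z}\ :=\ |\{j\in J_\beta\ :\ x^{ij}=z\}|\,,\qquad z\in Z^{\alpha\beta}\ .$$
It has at most $ct$ entries, and it determines the sum of the row. Column profiles are
defined likewise. Among the solutions that use only the sets $Z^{\alpha\beta}$, take one
that minimizes the sum of the squared Euclidean norms of all profiles.

Let $i,i'\in I_\alpha$. The vectors $x^{ij}-x^{i'j}$, for $j\in[n]$, lie in the finite set
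$\{-2\gamma,\dots,2\gamma\}^d$ and sum to zero. By Dickson's lemma there are finitely many
minimal nonempty zero-sum multisets over this set. So the columns can be partitioned into
groups of size at most a constant $\lambda$, on each of which these vectors sum to zero.
Exchanging the bricks of rows $i$ and $i'$ on any union of groups gives another solution,
and changes no column profile.

Write $\Delta:=\rho^i-\rho^{i'}=\sum_k v_k$, where $v_k$ is the contribution of group $k$,
so that $\|v_k\|\leq2\lambda$. The polytope defined by $0\leq\theta_k\leq1$ and
$\sum_k\theta_kv_k=\Delta/2$ is nonempty, and a vertex of it has at most $ct$ fractional
coordinates. Rounding these to the nearest integer, as is standard in discrepancy theory,
selects groups whose total contribution $v$ satisfies $\|\Delta-2v\|\leq2\lambda ct$.
The exchange on these groups preserves $\rho^i+\rho^{i'}$ and turns the difference into
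$\Delta-2v$. By minimality and the parallelogram law,
$$\|\Delta\|\ \leq\ \|\Delta-2v\|\ \leq\ 2\lambda ct\ .$$
Thus, for each block, the restrictions of the row profiles to that block take at most
$K:=(2\lambda ct+1)^c$ values. This is polynomial in $t$. The same holds for columns.

\vskip.1cm\noindent{\em Step 3: few profiles.}
Fix $\alpha$. Encode the profile of each row in $I_\alpha$ by a $0/1$ vector of dimension
at most $tK$, which indicates for each $\beta$ the value of its restriction to
$I_\alpha\times J_\beta$. Apply Proposition \ref{Support} to the sum of these $m_\alpha$
vectors. We obtain a new list of profiles, drawn from polynomially many of the old ones,
with the same multiset of restrictions to each block. In particular, the list has length
$m_\alpha$. Do this for every row type and every column type.

Now permute the rows and the columns inside each block, separately for each block, so that
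their counts agree with the new lists. This is possible since permuting the rows of a
block does not affect its column counts, and conversely. Every row and column of the new
array has a profile which occurred before in its type, and so has the correct sum. We thus
have a solution with polynomially many distinct profiles.

\vskip.1cm\noindent{\em Step 4: verification.}
List the sets $Z^{\alpha\beta}$ and the distinct profiles with their multiplicities. A
filling of a block with the listed counts is the same as a
$|Z^{\alpha\beta}|\times m_\alpha\times n_\beta$ table whose line-sums are $1$ along the
first side and are given by the profiles along the other two. Using the profiles as types,
this instance has polynomially many types. Add a solution of its aggregated instance to the
list, for each block.

The verifier checks that $Z^{\alpha\beta}\subseteq S^{\alpha\beta}$, that the
multiplicities add up to $m_\alpha$ and $n_\beta$, that each profile gives the required sum
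$f^\alpha$ or $g^\beta$, and that the aggregated solutions are valid. This takes polynomial
time. If all checks succeed, then Lemma \ref{Aggregation} fills each block, and together
the blocks form a solution.
\epr

\section{Colorings}

Consider a coloring of the cells of $[N]\times[N]$ by a finite set $C$. The {\em count
vector} $a\in\Z_+^C$ of a row or column records how often each color occurs in it. We test
count vectors by Boolean circuits, whose inputs are the binary digits of the $a_c$ and some
witness bits. A circuit {\em accepts} $a$ if it outputs $1$ for some choice of the witness.

\vskip.2cm\noindent{\bf Coloring problem.}
Given $N$ in binary, a set $C$ and two circuits, decide whether some coloring has all row
count vectors accepted by the first circuit and all column count vectors accepted by the
second.

\vskip.2cm
We reduce from tiling, with positions written in binary, as in the lower bound for
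two-variable logic \cite{Fur}. The obstacle is that there are only polynomially many
colors, so a cell cannot carry a whole position. The next lemma shows that counts
nevertheless force all positions to occur, and identify the cells where two positions are
equal.

Let $N=2^r$ with $r\geq1$. Put $\nu_s:=2^{r-s}$ for $s\in[r]$ and $\nu_{r+1}:=1$, so that
$\sum_s\nu_s=N$. Use the colors $D:=[r+1]\times\{0,1\}^2$, and call the first component of
a color its {\em level}. Give each row a label $p\in\{0,1\}^r$ and each column a label
$q\in\{0,1\}^r$, with the conventions $p_0=q_0=p_{r+1}=0$ and $q_{r+1}=1$. A coloring
{\em fits} the labels if, for all $s\in[r+1]$,
\begin{itemize}
\item each row with label $p$ has exactly $\nu_s$ cells of color $(s,p_{s-1},p_s)$;
\item each column with label $q$ has exactly $\nu_s$ cells of color $(s,q_{s-1},1-q_s)$.
\end{itemize}

\begin{lemma}\label{Labels}
A fitting coloring exists if and only if each word in $\{0,1\}^r$ labels exactly one row
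and exactly one column. In a fitting coloring, a cell has level $r+1$ if and only if its
row and its column have the same label.
\end{lemma}
\bpr
If both labelings are bijective, give the cell with labels $p,q$ the color
$(s,p_{s-1},p_s)$, where $s\in[r+1]$ is least with $p_s\neq q_s$. This coloring fits.

Conversely, take a fitting coloring. We prove the following by induction on $s=0,\dots,r$.
Each word of length $s$ is a prefix of exactly $2^{r-s}$ row labels and $2^{r-s}$ column
labels, and a cell has level greater than $s$ if and only if its two labels have the same
prefix of length $s$. The case $s=0$ is trivial, and the case $s=r$ gives the lemma.

Assume the claim for $s-1$, and fix a word of length $s-1$. The rows and columns with this
prefix span a subsquare of order $2\nu_s$, which contains all their cells of level at least
$s$. A cell of level $s$ has $p_s\neq q_s$, and a cell of level $s+1$ has $p_s=q_s$. Every
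row has cells of both levels, so both values of $q_s$ occur among the columns of the
subsquare. A column with $q_s=v$ has $\nu_s$ cells of level $s$, all in rows with
$p_s=1-v$. So each value of $p_s$ occurs in at least $\nu_s$ rows of the subsquare, and
hence in exactly $\nu_s$. By the same count, each value of $q_s$ occurs in exactly $\nu_s$
columns. The $\nu_s$ cells of level $s$ in a row are therefore all of its cells in the
subsquare with $p_s\neq q_s$. This proves the claim for $s$.
\epr

The next result is classical, see \cite{Fur} and \cite[Chapter 20]{Pap}.

\begin{proposition}\label{Tiling}
The following problem is NEXP-complete. Given a finite set $T$, relations
$H,V\subseteq T^2$, a tile $\tau_0\in T$ and an integer $L\geq1$ in binary, decide whether
some $\tau:\{0,\dots,L-1\}^2\to T$ has $\tau(0,0)=\tau_0$, all horizontally consecutive
pairs in $H$, and all vertically consecutive pairs in $V$.
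\end{proposition}

\begin{lemma}\label{Coloring}
The coloring problem is NEXP-hard.
\end{lemma}
\bpr
Given a tiling instance, take the least even $r$ with $2^{r/2}>L$. Put $N:=2^r$, and
identify $\{0,1\}^r$ with the torus $G:=(\Z/2^{r/2}\Z)^2$ by binary expansion. Add to $T$ a
blank tile, which $H$ and $V$ allow on either side of every tile, including itself. Call
$(p,\tau)\in G\times T$ {\em legal} if $\tau$ is blank exactly when
$p\notin\{0,\dots,L-1\}^2$, and $\tau=\tau_0$ when $p=0$. Let $o_0,o_1,o_2$ be
$(0,0),(1,0),(0,1)$, and let $R_0,R_1,R_2$ be equality, $H$ and $V$. A tiling is then the
same as a map $\tau:G\to T$ such that all pairs $(p,\tau(p))$ are legal and
$(\tau(p),\tau(p+o_k))\in R_k$ for all $p$ and $k$. Define
$$C\ :=\ \{(c_0,c_1,c_2,\tau,\tau')\in D^3\times T^2\ :\
(\tau,\tau')\in R_k\mbox{ whenever $c_k$ has level $r+1$}\}\ .$$
The witness for a row is a legal pair $(p,\tau)$. The first circuit checks that every color
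in the row has fourth component $\tau$, and that for each $k$ the components $c_k$ have the
counts required of a row with label $p+o_k$. The witness for a column is a legal pair
$(q,\tau')$. The second circuit checks that every color in the column has fifth component
$\tau'$, and that for each $k$ the components $c_k$ have the counts required of a column
with label $q$. The set $C$ and the circuits can be built in polynomial time.

Given a tiling $\tau$, index the rows and the columns by $G$. Give the cell $(p,q)$ the
components $c_k$ provided by Lemma \ref{Labels} and the tiles $\tau(p),\tau(q)$. Since
$c_k$ has level $r+1$ only if $q=p+o_k$, this color is in $C$. Both circuits accept.

Conversely, take an accepted coloring and a witness for each row and column. By Lemma
\ref{Labels} for $k=0$, each element of $G$ is the position in exactly one row witness and
one column witness. So the witnesses define maps $\tau,\tau':G\to T$. By the same lemma,
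the component $c_k$ of the cell in row $p$ and column $p+o_k$ has level $r+1$. Hence
$(\tau(p),\tau'(p+o_k))\in R_k$. For $k=0$ this says that $\tau=\tau'$, and for $k=1,2$ it
then says that $\tau$ is a tiling.
\epr

We next replace a circuit by a system of triples. The cyclic chains in the proof are
adapted from the universality theorem of De Loera and Onn \cite{DO2}. Vectors are extended
by zeros where needed.

\begin{lemma}\label{Triples}
Given $N$, $C$ and a circuit, one can compute in polynomial time a set
$E=E_1\uplus E_2\uplus E_3$ with $C\subseteq E_1$, a nonempty set $Q$ of triples having one
element in each $E_\kappa$, and a vector $f\in\Z_+^E$, with these properties.
\begin{enumerate}
\item Each $e\in E_2\cup E_3$ lies in exactly two triples and has $f_e=N$.
\item A vector $a\in\Z_+^C$ with sum $N$ is accepted if and only if
\begin{equation}\label{triple_equation}
a+\sum_{q\in Q}y_q\chi_q=f\quad\mbox{for some}\quad y\in\{0,\dots,N\}^Q\ .
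\end{equation}
\end{enumerate}
\end{lemma}
\bpr
We first express acceptance by equations in variables ranging over $\{0,\dots,N\}$. A
variable $\xi$ is made a bit by an equation $\xi+\xi'=1$. Use a bit for each input and each
gate, and assume all gates are NAND gates. A gate with inputs $\xi_1,\xi_2$ and output
$\xi_3$ is expressed by $\xi_1+\xi_2+2\xi_3+\eta=3$, with a new bit $\eta$. The output bit
of the circuit is set equal to $1$. If $\xi_1,\dots,\xi_s$ are the input bits for $a_c$,
most significant first, add
$$2v_{k-1}+\xi_k+\bar v_k=N\,,\quad v_k+\bar v_k=N\quad(k\in[s])\,,\qquad
a_c+\bar v_s=N\ ,$$
where the term $2v_0$ is omitted. These equations say that the $\xi_k$ are the digits of
$a_c$.

Index the last equation by $c$, and let $R\supseteq C$ index all the equations. Then $a$ is
accepted if and only if a system $a+Bw=h$ has an integer solution with $0\leq w\leq N$.
Here $B$ has entries in $\{0,1,2\}$ and no zero column, and each $h_e$ lies between $0$ and
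$N$ times the sum of row $e$ of $B$.

Put $E_1:=R\uplus\{*\}$. For each variable $w_j$, let $\mu_j$ be the sum of column $j$ of
$B$. List the equations as $e_1,\dots,e_{\mu_j}$, with $e$ repeated $B_{e,j}$ times. Create
new elements $\pi_k\in E_2$ and $\pi'_k\in E_3$ for this variable, and the triples
$$\{e_k,\pi_k,\pi'_k\}\quad\mbox{and}\quad\{*,\pi_{k+1},\pi'_k\}\,,\qquad
k\in\Z/\mu_j\Z\ .$$
Set $f:=N$ on $E_2\cup E_3$, $f:=h$ on $R$, and $f_*:=N\sum_j\mu_j-\sum_eh_e+N\geq0$. The
first property is clear.

The equations of (\ref{triple_equation}) on $E_2\cup E_3$ say that, for each $j$, the
triples of the first form have a common weight $w_j$, and those of the second form have
weight $N-w_j$. The equations on $R$ then read $a+Bw=h$. Summing them gives
$\sum_j\mu_jw_j=\sum_eh_e-N$, which is equivalent to the equation at $*$. This proves the
second property.
\epr

\section{Hardness}

We encode a coloring in an $N\times N$ block of bricks. A few extra columns test each of
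its rows, and a few extra rows test each of its columns. The sums of the extra rows and
columns depend on the coloring, while a doubly huge program must prescribe them. The
following lemma shows that the corner where they meet can absorb this dependence.

Let $P$ and $Q$ be disjoint nonempty sets, indexing the extra rows and columns. Let $S^0$,
$S^p$ for $p\in P$, and $S^q$ for $q\in Q$, be brick sets over $A$, with zero lower bounds
and right-hand sides $b^0,b^p,b^q$. Consider the following system, where $i,j\in[N]$:
\begin{equation}\label{open}
\begin{array}{c}
x^{ij}\in S^0\,,\qquad x^{iq}\in S^q\,,\qquad x^{pj}\in S^p\,,\\[2mm]
\displaystyle\sum_jx^{ij}+\sum_qx^{iq}=f\,,\qquad \sum_ix^{ij}+\sum_px^{pj}=g\ .
\end{array}
\end{equation}

\begin{lemma}\label{Corner}
In polynomial time, one can prescribe brick sets on $P\times Q$, with zero lower bounds,
and sums for the extra rows and columns, so that the resulting doubly huge program is
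feasible if and only if (\ref{open}) is. Its types on each side are $[N]$ and singletons.
The equivalence also holds if the upper bounds on $P\times Q$ are dropped.
\end{lemma}
\bpr
Whatever we prescribe, a solution of the program restricts to a solution of (\ref{open}).
So it suffices to extend every solution of (\ref{open}) in a way that meets data computed
in advance. Put $X^q:=\sum_ix^{iq}$ and $X^p:=\sum_jx^{pj}$. These vectors are nonnegative
and satisfy
$$\sum_qX^q\leq Nf\,,\qquad\sum_pX^p\leq Ng\,,\qquad\sum_qX^q-\sum_pX^p=N(f-g)\ .$$
Fix $p_0\in P$ and $q_0\in Q$. For $p\neq p_0$ and $q\neq q_0$ define $x^{pq}:=0$ and
$$x^{p_0q}:=Nf-X^q\,,\qquad x^{pq_0}:=Ng-X^p\,,\qquad
x^{p_0q_0}:=Nf-X^{q_0}+\sum_{p\neq p_0}X^p\ .$$
These bricks lie between $0$ and $N(f+g)$. Their images under $A$ do not depend on the
solution, because $AX^q=Nb^q$ and $AX^p=Nb^p$. Each column $q\neq q_0$ has sum $Nf$, and
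each row $p\neq p_0$ has sum $Ng$. Column $q_0$ has sum $Nf+(|P|-1)Ng$, and row $p_0$ has
sum $Ng+(|Q|-1)Nf$. We prescribe these bounds, images and sums.
\epr

\noindent{\em Proof of Theorem \ref{Lower}.}
The matrices in both cases are totally unimodular. Both problems are in NEXP, since we can
guess all the bricks. For hardness, by Lemmas \ref{Coloring} and \ref{Corner}, it suffices
to express a coloring instance as a system (\ref{open}).

Apply Lemma \ref{Triples} to the two circuits. This gives $(E,Q,f)$ for the rows and
$(F,P,g)$ for the columns, where we may assume $E\cap F=C$. Put $W:=E\cup F$ and
$W_\kappa:=E_\kappa\cup F_\kappa$.

\vskip.1cm\noindent{\em Case 1: two rows.}
Let $A$ have one column for each $e\in W$, equal to $(1,0)$, $(0,1)$ or $(-1,-1)$ according
as $e$ is in $W_1$, $W_2$ or $W_3$. Use one extra column for each triple in $Q$ and one
extra row for each triple in $P$. Define
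\begin{eqnarray*}
S^0&:=&\{z\in\Z^W\ :\ Az=(1,0)\,,\ 0\leq z\leq\chi_C\}\ ,\\
S^q&:=&\{z\in\Z^W\ :\ Az=0\,,\ 0\leq z\leq N\chi_q\}\,,\qquad q\in Q\cup P\ .
\end{eqnarray*}
The set $S^0$ consists of the unit vectors of the colors, so the bricks $x^{ij}$ form a
coloring. The set $S^q$ consists of the vectors $y\chi_q$ with $y\in\{0,\dots,N\}$. Hence
the equation for row $i$ in (\ref{open}) is (\ref{triple_equation}) for the count vector of
that row, and likewise for columns. So (\ref{open}) is feasible if and only if the coloring
instance is.

\vskip.1cm\noindent{\em Case 2: three types.}
Let $A$ be the incidence matrix of the complete bipartite graph with vertex classes $W$ and
$Q\cup P\cup\{\oplus,\ominus\}$. A brick is now a nonnegative integer weighting of the
edges, and a brick set is specified by the weighted degrees.

Let $\Gamma_C$ consist of the edges $c\oplus$ and $c\ominus$ for $c\in C$. Let $\Gamma_Q$
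consist of the edges $eq$ with $e\in q\in Q$, and let $\Gamma'_Q$ consist of those among
them with $e\in E_2\cup E_3$. Define $\Gamma_P$ and $\Gamma'_P$ likewise. The graphs
$\Gamma_C,\Gamma'_Q,\Gamma'_P$ are vertex disjoint, and the last two are $2$-regular. As
the row and column sums in (\ref{open}) we take
$$\hat f\ :=\ N\chi_{\Gamma_C\cup\Gamma_Q\cup\Gamma'_P}\,,\qquad
\hat g\ :=\ N\chi_{\Gamma_C\cup\Gamma_P\cup\Gamma'_Q}\ .$$
Let $b^0$ be $|C|-1$ at $\ominus$, zero on $W_1\setminus C$, and $1$ at all other vertices.
In a solution, each $x^{ij}$ is bounded by both $\hat f$ and $\hat g$, so it is supported
on $\Gamma_C\cup\Gamma'_Q\cup\Gamma'_P$. A brick with this support and degrees $b^0$
consists of three independent choices: a perfect matching of $\Gamma'_Q$, a perfect
matching of $\Gamma'_P$, and one color joined to $\oplus$, all other colors being joined
to $\ominus$. The last choice defines the color of the cell.

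There are two extra columns. The first has degrees $b^1$, equal to $f_e$ at each
$e\in E_1$, equal to $N$ on $Q\cup E_3\cup\{\ominus\}$ and on the vertices of $\Gamma'_P$,
and zero elsewhere. The second has degrees $A\hat f-Nb^0-b^1$. The two extra rows are
defined symmetrically.

Consider a row of $N$ bricks of the form just described, with sum $X$ and count vector $a$.
By the choice of the second extra column, the row can be completed to have sum $\hat f$ if
and only if some integer $z$ satisfies
\begin{equation}\label{residual}
Az=b^1\,,\qquad 0\leq z\leq\hat f-X\ .
\end{equation}
For $q=\{e_1,e_2,e_3\}\in Q$ with $e_\kappa\in E_\kappa$, let $y_q$ be the weight of $e_3q$
in $X$. Then $e_2q$ has weight $N-y_q$. As $X$ has degree $N$ on $E_2\cup E_3$, and each
element of this set lies in two triples, $y$ satisfies (\ref{triple_equation}) on
$E_2\cup E_3$. We have the following weights, where the last line remains to be explained:
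$$\begin{array}{c|ccccc}
 & c\oplus & c\ominus & e_1q & e_2q & e_3q\\ \hline
X & a_c & N-a_c & 0 & N-y_q & y_q\\
\hat f-X & N-a_c & a_c & N & y_q & N-y_q\\
z & 0 & a_c & y_q & 0 & N-y_q
\end{array}$$
A solution $z$ of (\ref{residual}) vanishes on all edges at $\oplus$ and at $E_2$, where
$b^1$ is zero. It equals $\hat f-X$ on all edges at $\ominus$, at $E_3$ and at the vertices
of $\Gamma'_P$, since there both have degree $N$. Its degree at $q$ then forces the weight
$y_q$ on $e_1q$. This determines $z$. The resulting vector meets all conditions of
(\ref{residual}), except possibly the degrees on $E_1$, and these are exactly the equations
of (\ref{triple_equation}) on $E_1$. So the row can be completed if and only if $a$ and $y$
satisfy (\ref{triple_equation}). The same holds for columns. In particular, a solution of
(\ref{open}) gives an accepted coloring.

Conversely, take an accepted coloring, and for each row a solution $y$ of
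(\ref{triple_equation}). The weights $N-y_q$ on $e_2q$ and $y_q$ on $e_3q$ have degree $N$
at every vertex of $\Gamma'_Q$. By Proposition \ref{Decomposition}, they are a sum of $N$
perfect matchings of $\Gamma'_Q$. Place these in the $N$ cells of the row. In the same way,
place perfect matchings of $\Gamma'_P$ in the cells of each column. Together with the
colors, this defines bricks $x^{ij}$ for which every row and column can be completed. So
(\ref{open}) is feasible.
\epr

\section{Tables}

\noindent{\em Proof of Theorem \ref{FourWay}.}
The table problem in any format is in NEXP, since we can guess the whole table. The second
case of the theorem is the second case of Theorem \ref{Lower}, because a brick there is a
nonnegative $k\times l$ matrix with given margins.

For the first case, take a program as in the first case of Theorem \ref{Lower}. Let
$W=W_1\uplus W_2\uplus W_3$ index the three kinds of columns of $A$, as above, and put
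$l:=|W|$. Let $\sigma_\kappa(z):=\sum_{e\in W_\kappa}z_e$, so that
$Az=(\sigma_1(z)-\sigma_3(z),\,\sigma_2(z)-\sigma_3(z))$. For $z,u\in\Z^W$, let $M(z,u)$ be
the $3\times l$ matrix whose column $e\in W_\kappa$ has $z_e$ in position $\kappa$,
$u_e-z_e$ in position $\kappa+1$, and $0$ in position $\kappa+2$, with positions taken
modulo $3$.

This matrix is linear in $(z,u)$ and has column sums $u$. It is nonnegative if and only if
$0\leq z\leq u$. Its row $\kappa$ has sum
$\sigma_\kappa(z)-\sigma_{\kappa-1}(z)+\sigma_{\kappa-1}(u)$. So $Az=b$ holds if and only
if its three row sums are
$$b_1+\sigma_3(u)\,,\qquad b_2-b_1+\sigma_1(u)\,,\qquad -b_2+\sigma_2(u)\ .$$

For $(i,j)\in I_\alpha\times J_\beta$, prescribe these margins for the $3\times l$ slice at
$(i,j)$, using $b^{\alpha\beta}$ and $u^{\alpha\beta}$. Prescribe the sums of the slices
over $j$ and over $i$ to be, respectively,
$$M\Big(f^\alpha,\ \sum_\beta n_\beta u^{\alpha\beta}\Big)\qquad\mbox{and}\qquad
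M\Big(g^\beta,\ \sum_\alpha m_\alpha u^{\alpha\beta}\Big)\ .$$
This specifies all line-sums, and they depend only on types. A solution of the program
gives a table with slices $M(x^{ij},u^{\alpha\beta})$. Conversely, in any feasible table,
the zeros in the prescribed sums force the same zeros in each slice. So each slice has the
form $M(x^{ij},u^{\alpha\beta})$, and the $x^{ij}$ solve the program.
\epr

For the classification we also need the following special case of
\cite[Theorem 5]{KKLMO}.

\begin{proposition}\label{OneSide}
For a fixed format with at most one variable side, the table problem with a variable number
of types is in P.
\end{proposition}

\noindent{\em Proof of Theorem \ref{Classification}.}
We begin with the upper bounds. Proposition \ref{OneSide} covers formats with at most one
variable side. If exactly two sides are variable and some side is constant, then the
problem is a doubly huge program over the fixed line-sum matrix of the constant sides. It
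is in NP by Theorem \ref{Upper}.

If no side is huge, the table itself is a certificate. If one side is huge, then the layers
indexed by it have polynomial size. For each type, apply Proposition \ref{Support} to the
sum of the vectors $(1,z)$, as $z$ runs over the layers of that type. This gives a solution
with polynomially many distinct layers, so the problem is in NP.

Suppose next that at most three sides are long. A side of length $2$ can be removed from a
bounded instance of dimension at least three, as follows. The lines along it say that its
two layers satisfy $x'+x''=e$, where $e$ is given and depends only on types. Substitute
$x''=e-x'$. The bounds on $x''$ become bounds on $x'$. Each line equation for $x''$ either
repeats or contradicts the corresponding one for $x'$, and we can tell which in polynomial
time. By removing such sides, we reach a bounded $3$-way instance if three sides are long,
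and a bounded $2$-way instance otherwise. By Lemma \ref{Aggregation}, the problem is in NP
in the first case. In the second it reduces to a capacitated transportation problem, and
is in P. This proves all the upper bounds.

For the lower bounds, note that each of the following changes to a format preserves
hardness. A constant side can be regarded as unary, and a unary side as huge. A constant
side can be lengthened by zero layers. Finally, a new side of length $2$ can be added, by
appending to a table $x$ a second layer with entries $U-x$. Here $U$ is the largest
absolute value of a line-sum, and the new line-sums are determined by the old data.

Every format with at least three long sides, of which at least two are variable, arises in
this way from $3\times m\times n$ with $m,n$ unary. So it is NP-hard by \cite{DO1}. Every
format in the second item arises from $3\times l\times m\times n$ with $l$ unary and $m,n$
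huge. So it is NEXP-hard by Theorem \ref{FourWay}.
\epr

We end with the number of types. With one type on each side, a doubly huge program over any
totally unimodular $A$ is decidable in polynomial time. Indeed, let $\delta:=\gcd(m,n)$. A
feasible program has $mf=ng$, so $f=(n/\delta)a$ and $g=(m/\delta)a$ for an integer vector
$a$, which satisfies $Aa=\delta b$ and $\delta l\leq a\leq\delta u$. Conversely, given such
a vector, Proposition \ref{Decomposition} writes it as a sum of allowed bricks $z^s$ with
$s\in\Z/\delta\Z$, and $x^{ij}:=z^{i+j}$ is a solution. Three types on each side give
NEXP-completeness, which leaves the following question.

\vskip.2cm\noindent{\bf Open problem.}
How hard is the $k\times l\times m\times n$ table problem when $k,l$ are unary and $m,n$
are huge with two types each? Is it in NP?

\end{document}
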